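# Topological Limits of Riemannian Ordinary Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian ordinary least squares (ROLS) regresses a manifold-valued response on manifold-valued predictors after transporting tangent vectors between their Fréchet means. Its parametric guarantees rely on the transport being smooth near the true means. We determine what the best choice of transport can achieve on a closed manifold of dimension $d\ge2$. The transport may be any measurable family of isometries. The data lie in small balls, the model is correctly specified, and the Gram matrix is well conditioned.

With at least two manifold predictors, some transport admits a uniformly consistent estimator of their coefficients if and only if the manifold is parallelizable. We also average, over the means, the worst-case squared error at given means. For $d\ge3$ its optimal order is $n^{-1/2}$ on non-orientable manifolds, $n^{-1}\log n$ on orientable manifolds that are not spin, and $n^{-1}$ on spin manifolds. On $S^2$ it is $n^{-1}\log n$. ROLS with clipped coefficients and a suitable transport attains these rates.

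We find the exact order for every $L^s$ average with $s>1$, and prove corresponding results for coefficient tests and for the prediction error of ROLS with one predictor. On $\mathrm{SO}(3)$, geodesic transport forces an average squared error of order $n^{-1/2}$, while left translation gives $n^{-1}$.

## 1 Introduction

In Euclidean regression with an intercept, the accuracy of the slopes does not depend on where the data are centered. Chen, Huang and Zeng (2026) introduced ROLS as the analogous method on a Riemannian manifold. It linearizes each variable at its own Fréchet mean, carries the predictors to the tangent space of the response, and solves the normal equations there. They prove a prediction bound with an $O(n^{-1})$ estimation term, a root-$n$ rate for the coefficients, and the asymptotic validity of individual tests (their Theorem 4.2, Corollary 4.3 and Theorem 4.5).

Those results concern a fixed distribution, and their proofs use smoothness of the transport near its means. The default transport follows a minimizing geodesic, and the analyst must supply a convention when that geodesic is not unique. The cross-covariance of Soto et al. (2026) also uses transport between means. We ask whether a better convention, or a better estimator, can make the guarantees hold wherever the data are centered.

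Earlier lower bounds do not answer this question. Hundrieser, Eltzner and Huckemann (2024) show that Fréchet means are hard to estimate near non-uniqueness, but here all means are estimable at a uniform root-$n$ rate. Das and Snášel (2026) give a curvature-dependent holonomy bound for transported averages, restricted to transport-based estimators with a fixed reference point. The closest work in spirit is Ellis (2013), who uses topology to bound the size of the singular sets of data-analytic maps, without deriving rates in the sample size. Dym, Lawrence and Siegel (2024) prove related qualitative obstructions to continuous canonicalization.

We show that the answer is determined by the topology of the tangent bundle (Table 1). The optimal rates do not depend on the metric. For instance, the flat Klein bottle has the slowest rate in the table.

**Table 1.** Order of the squared coefficient error under the best convention and the best estimator, with at least two manifold predictors. The index $k$ is defined in Section 3.2.

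| Manifold | $k$ | Averaged over the means | Worst case |
|---|---|---|---|
| Compact Lie groups, such as $\mathbb T^d$, $\mathrm{SO}(3)$, $S^3$; also $S^7$ | $\infty$ | $n^{-1}$ | $n^{-1}$ |
| $S^d$, $d\ge4$, $d\ne7$ | $d$ | $n^{-1}$ | $1$ |
| Planar shapes with $\ell\ge5$ landmarks, $\ell$ odd | $4$ | $n^{-1}$ | $1$ |
| Planar shapes with $\ell\ge4$ landmarks, $\ell$ even | $2$ | $n^{-1}\log n$ | $1$ |
| $S^2$ | $2$ | $n^{-1}\log n$ | $1$ |
| $\mathbb{RP}^2$; Grassmannians of subspaces of $\mathbb R^\ell$, $\ell$ odd | $1$ | $n^{-1/2}$ | $1$ |

For closed manifolds, isometric transports and the local model of Assumption 3.2, we make four contributions:

- With at least two manifold predictors, we find the minimax rate for their coefficients over all conventions and all estimators (Theorem 4.1).
- With one predictor, we find the best prediction rate that ROLS can have under any convention (Theorem 4.3).
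- With at least two manifold predictors, we find the smallest coefficient that a uniformly valid test can detect (Theorem 4.4). On $S^2$ its worst-case size does not tend to zero.
- We show that geodesic transport is rate-optimal on round spheres other than $S^3$ and $S^7$, and that it loses a power of $n$ on $\mathrm{SO}(3)$ (Theorem 5.1).

The proofs combine Le Cam's two-point method (see Tsybakov, 2009) with ideas from the theory of manifold-valued Sobolev maps. We borrow averaging followed by projection (Brezis and Nirenberg, 1995), translated skeleta and retractions onto skeleta (White, 1988; Hang and Lin, 2003), and the pointwise gradients of Hajłasz (1996). The logarithm is a statistical counterpart of the Ginzburg–Landau vortex energy (Sandier, 1998; Jerrard, 1999; Canevari and Orlandi, 2020).

## 2 Notation and Preliminaries

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge2$, with distance $d_M$ and volume normalized to one. We observe $n\ge2$ independent copies of $(X_1,\dots,X_p,z_1,\dots,z_q,Y)$, where $X_j,Y\in M$ and $z_l\in\mathbb R$. For nearby points, $\tau_{x\to y}$ is parallel transport along the minimizing geodesic. For linear maps, $\|\cdot\|$ is the operator norm and
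$$\Delta_\pm(G,G')=\min\{\|G-G'\|,\|G+G'\|\}.$$

For $x,y\in T_bM$, put $f_b(x,y)=\frac12d_M^2(\mathrm{Exp}_bx,\mathrm{Exp}_by)$. Fix $0<r<\mathrm{inj}(M)/100$ so small that, for all $b$ and all $|x|,|y|\le10r$, the map $\mathrm{Exp}_b$ is $2$-bi-Lipschitz and
$$\|\partial_x^2f_b-I\|\le\tfrac1{100},\qquad\|\partial_y\partial_xf_b+I\|\le\tfrac1{100}.\tag{1}$$
Such an $r$ exists by compactness, since both left sides vanish at $x=y=0$. We also have $\partial_xf_b(0,y)=-y$.

Suppose that $y\in T_bM$ is random with $|y|\le r$. Every Fréchet mean of $\mathrm{Exp}_by$ lies within $2r$ of $b$, and by (1) the Fréchet function is strongly convex there in the coordinate $x$. The mean $\mu$ is therefore unique, as in Afsari (2011), and
$$d_M(\mu,b)\le2|\mathbb Ey|.\tag{2}$$
This applies in particular to empirical distributions.

Positive constants $c,C$ may depend on $M,r,p,q$ and on the exponent $s$ below, but never on $n$. Constants in lower bounds never depend on the convention or the procedure. The symbol $\asymp$ denotes bounds in both directions.

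## 3 ROLS under a Transport Convention

### 3.1 Model and Estimation

Collect the means of the predictors and the response in $\theta=(a,b)=(a_1,\dots,a_p,b)\in\Theta=M^{p+1}$. Give $\Theta$ the product volume and the maximum distance $d_\Theta$.

**Definition 3.1 (Transport convention).** A convention $\Gamma$ is a Borel assignment of linear isometries $\Gamma_j(\theta):T_{a_j}M\to T_bM$, for $j=1,\dots,p$.

This covers parallel transport along any Borel choice of paths and all other Borel isometric vector transports. A different convention may be chosen for each $n$.

**Assumption 3.2.** The class $\mathcal P_\Gamma(\theta)$ consists of the laws with the following properties.

(i) The vectors $U_j=\mathrm{Log}_{a_j}X_j$ and $W=\mathrm{Log}_bY$ have mean zero and norm at most $r$, and $|z_l|\le r$.

(ii) For $\beta=(\alpha,v)\in\mathbb R^p\times(T_bM)^q$, set
$$m_\beta=\sum_j\alpha_j\Gamma_j(\theta)U_j+\sum_l(z_l-\mathbb Ez_l)v_l.$$
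The block Gram matrix, defined by $\beta^\top\Sigma\beta=\mathbb E|m_\beta|^2$, satisfies $\Sigma\succeq(r^2/4)I$.

(iii) The model is correct: $\mathbb E[W\mid X,z]=m_\beta$ for some $\beta$.

By (2), the Fréchet means of such a law are $\theta$. Write $\beta(P)=(\alpha(P),v(P))$ for the minimizer of $\mathbb E|W-m_\beta|^2$. Conditions (i) and (ii) give $|\beta(P)|\le2$.

ROLS computes the empirical Fréchet means $\hat\theta$ and solves the empirical least-squares problem with the logarithms at $\hat\theta$, the transports $\Gamma_j(\hat\theta)$, and empirically centered scalar covariates. To keep its moments finite, we clip each $\hat\alpha_j$ to $[-2,2]$ and set $\hat\alpha=0$ when the normal equations are singular.

### 3.2 Topological Obstructions

Let $F$ be the bundle of orthonormal frames $e:\mathbb R^d\to T_xM$, and let $F_\pm$ be its quotient by $e\sim-e$. Fix a smooth triangulation whose simplices have diameter at most $r$, and write $M^{(j)}$ for its $j$-skeleton.

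**Definition 3.3 (Framing indices).** The index $k$ is the least $j$ such that $F$ has no continuous section over $M^{(j)}$, with $k=\infty$ if there is no such $j$. The index $k_\pm$ is defined in the same way from $F_\pm$.

By cellular approximation, neither index depends on the triangulation. The following facts are classical (Appendix A).

**Proposition 3.4 (Values of the indices).**

(a) We have $k=1$ exactly when $M$ is non-orientable, and $k=\infty$ exactly when $M$ is parallelizable.

(b) If $M$ is orientable and $d\ge3$, then $k\ge4$ when $M$ is spin, and $k=2$ otherwise. Orientable surfaces other than the torus have $k=2$.

(c) We have $k_\pm\ge k$. Equality holds if $H^1(M;\mathbb Z_2)=0$, or if $M$ is non-orientable of even dimension.

To measure the regularity of a convention, for $d_\Theta(\theta,\theta')\le10r$ put
$$G_j=\Gamma_j(\theta),\qquad G_j'=\tau_{b'\to b}\,\Gamma_j(\theta')\,\tau_{a_j\to a_j'}.\tag{3}$$
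Define $D(\theta,\theta')=\max_j\|G_j-G_j'\|$ and $D_\pm(\theta,\theta')=\max_j\Delta_\pm(G_j,G_j')$. Both are symmetric in $\theta,\theta'$.

We say that $\Gamma$ has *order* $\kappa$ if some Lipschitz function $\delta:\Theta\to[0,1]$ satisfies
$$\mathrm{vol}\{\delta\le t\}\le Ct^\kappa\quad(t>0),\qquad\delta(\theta)D(\theta,\theta')\le C\,d_\Theta(\theta,\theta').\tag{4}$$
For $\kappa=\infty$, the first condition means $\delta\equiv1$. If (4) holds with $D_\pm$ in place of $D$, then $\Gamma$ has order $\kappa$ *up to signs*, which is a weaker property.

**Theorem 3.5 (Regular conventions).** There is a convention of order $k$, and there is a convention of order $k_\pm$ up to signs.

The construction is in Appendix B.

## 4 Statistical Properties

Each result concerns a local risk $R(\theta)$, which is a worst case over $\mathcal P_\Gamma(\theta)$. We summarize it by its norm $\|R\|_s$ in $L^s(\Theta)$, for $1<s\le\infty$, where $\|R\|_\infty$ is the supremum. If $R$ is not measurable, we take the infimum over its Borel majorants. The rates are
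$$\psi_{\kappa,s}(n)=\begin{cases}n^{-1/2},&s<\kappa\ \text{ or }\ \kappa=\infty,\\ n^{-1/2}(\log n)^{1/s},&s=\kappa<\infty,\\ n^{-\kappa/(2s)},&\kappa<s\le\infty.\end{cases}$$

These rates have a simple interpretation. The means are known only to within $n^{-1/2}$. At distance $t$ from a singular set, the resulting error in the transport can be of order $\min(1,n^{-1/2}/t)$. Integrating this around a set of codimension $\kappa$ gives $\psi_{\kappa,s}$. The lower bounds show that no other arrangement of the singularities does better.

### 4.1 Estimation and Prediction Rates

For an estimator $\tilde\alpha$, let
$$R_{\rm est}(\theta)=\sup_{P\in\mathcal P_\Gamma(\theta)}\big(\mathbb E_P|\tilde\alpha-\alpha(P)|^2\big)^{1/2}.$$

**Theorem 4.1 (Minimax coefficient rate).** Let $1<s\le\infty$.

(a) Under Assumption 3.2 with $p\ge2$ and $q\ge0$,
$$\inf_\Gamma\ \inf_{\tilde\alpha}\ \|R_{\rm est}\|_s\asymp\psi_{k,s}(n).$$

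(b) The same holds for $p=1$ and $q=0$ if condition (iii) is dropped from Assumption 3.2.

In both cases, ROLS with any fixed convention of order $k$ attains the rate.

**Corollary 4.2.** In the setting of Theorem 4.1, uniformly consistent estimation is possible under some convention if and only if $M$ is parallelizable. For $d\ge3$,
$$\inf_\Gamma\ \inf_{\tilde\alpha}\ \|R_{\rm est}\|_2^2\asymp\begin{cases}n^{-1/2},&M\text{ non-orientable},\\ n^{-1}\log n,&M\text{ orientable and not spin},\\ n^{-1},&M\text{ spin}.\end{cases}$$

This follows from Proposition 3.4 by taking $s=\infty$ and $s=2$. Null sets do not affect an average, so the slow rates are not caused by means lying exactly on a cut locus.

The hard laws in Theorem 4.1(a) have two functionally dependent predictors. The Gram condition of ROLS allows this, because it only requires their transported directions to differ. Part (b) and the next theorem use a single predictor whose logarithm is uniform on a ball.

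For $p=1$ and $q=0$, the true and fitted regression functions are
$$m(x)=\mathrm{Exp}_b\big(\alpha\,\Gamma(\theta)\mathrm{Log}_ax\big),\qquad\hat m(x)=\mathrm{Exp}_{\hat b}\big(\hat\alpha\,\Gamma(\hat\theta)\mathrm{Log}_{\hat a}x\big).$$
Let $R_{\rm pred}(\theta)$ be the supremum over $\mathcal P_\Gamma(\theta)$ of $\big(\mathbb E\,d_M^2(\hat m(X),m(X))\big)^{1/2}$, where $X$ is independent of the sample.

**Theorem 4.3 (Prediction rate of ROLS).** Under Assumption 3.2 with $p=1$ and $q=0$, and for $1<s\le\infty$,
$$\inf_\Gamma\|R_{\rm pred}\|_s\asymp\psi_{k_\pm,s}(n).$$
Any fixed convention of order $k_\pm$ up to signs attains the rate.

The index $k_\pm$ appears because reversing the signs of both a transport and its coefficient leaves the prediction unchanged. This lower bound concerns ROLS itself, and not every prediction method.

### 4.2 Coefficient Tests

Call a test $\phi$ of $H_0:\alpha_2=0$ *valid* if $\mathbb E_P\phi\le0.05$ for every $P\in\bigcup_\theta\mathcal P_\Gamma(\theta)$ with $\alpha_2(P)=0$. The largest effect that it can miss at $\theta$ is
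$$R_{\rm test}(\theta)=\sup\{|\alpha_2(P)|:\ P\in\mathcal P_\Gamma(\theta),\ \mathbb E_P\phi\le1/2\}.$$

**Theorem 4.4 (Detection rate).** Under Assumption 3.2 with $p\ge2$ and $q\ge0$, and for $1<s\le\infty$,
$$\inf_\Gamma\ \inf_{\phi\ \rm valid}\|R_{\rm test}\|_s\asymp\psi_{k_\pm,s}(n).$$
Under a fixed convention of order $k_\pm$ up to signs, the rate is attained by rejecting when $\sqrt n\,\delta(\hat\theta)|\hat\alpha_2|$ exceeds a suitable constant.

On $S^2$, for example, there is a constant $c>0$ with the following property. At every sample size and under every convention, each valid test has power at most $1/2$ against some correctly specified law with $|\alpha_2|\ge c$. This is compatible with the pointwise asymptotics of Chen, Huang and Zeng (2026), and it shows that they cannot be made uniform.

Appendix C proves the upper bounds in the three theorems, and Appendices D–F prove the lower bounds.

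## 5 Manifold Case Studies

Let $\Gamma^{\rm geo}$ denote parallel transport along a minimizing geodesic, with ties broken by any Borel rule.

**Theorem 5.1 (Geodesic transport).**

(a) On the round sphere $S^d$, the convention $\Gamma^{\rm geo}$ has order $d$. If $d\notin\{3,7\}$, it therefore attains the optimal rates of Theorems 4.1, 4.3 and 4.4.

(b) On $\mathrm{SO}(3)$ with its bi-invariant metric, fixing $\Gamma=\Gamma^{\rm geo}$ in those theorems changes each rate to $n^{-1/(2s)}$. Left translation attains the rate $n^{-1/2}$ for all $1<s\le\infty$.

The proof is in Appendix G. On $S^2$, the default transport thus cannot be improved in order, and even the logarithm is necessary. On $\mathrm{SO}(3)$, Chen, Huang and Zeng note that their guarantees apply under both transports in (b). Once the means vary, the two behave very differently.

Kendall's (1984) space of planar shapes with $\ell$ landmarks is $\mathbb{CP}^{\ell-2}$. For $\ell\ge4$, the average squared error in Theorem 4.1 can be of order $n^{-1}$ exactly when the number of landmarks is odd.

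## 6 Conclusions

On a closed manifold, two topological indices determine how far the guarantees of ROLS can be improved by choosing the transport. For estimation and testing, no other procedure improves the resulting orders.

The results have four limitations. They concern means that range over the whole manifold, and the obstruction disappears if all means are known to lie in one small ball. They cover isometric transports only. The optimal conventions need not arise from parallel transport along paths, and changing the convention changes the meaning of the coefficients. Finally, we determine orders but not leading constants.

## Appendix A. Frame Bundles and Their Indices

**Metric facts.** Let $E$ be either $F$ or $F_\pm$, and embed its total space smoothly in a Euclidean space. We use two consequences of compactness.

First, for $e\in F_x$ and $e'\in F_y$ with $d_M(x,y)\le10r$,
$$|e-e'|\asymp d_M(x,y)+\|e-\tau_{y\to x}e'\|.\tag{5}$$
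For $F_\pm$, the same holds with $\Delta_\pm(e,\tau_{y\to x}e')$ as the last term.

Second, the fibers have tubular neighborhoods of a common radius $\eta>0$. Thus the nearest point $\Pi_x(w)\in E_x$ is a smooth function of $(x,w)$ wherever $\mathrm{dist}(w,E_x)<\eta$.

**Proof of Proposition 3.4.** We use the following facts from obstruction theory (Milnor and Stasheff, 1974, §12). A vector bundle is trivial over the $1$-skeleton exactly when it is orientable. An oriented bundle of rank at least $3$ is trivial over the $2$-skeleton exactly when $w_2=0$, which is the spin condition. It is then trivial over the $3$-skeleton, since $\pi_2(\mathrm{SO}(d))=0$. For the tangent bundle of an oriented surface, the obstruction is the Euler characteristic. These facts give (a) and (b).

For (c), a section of $F$ gives one of $F_\pm$. Conversely, a section of $F_\pm$ over $M^{(j)}$ gives an isomorphism $TM|_{M^{(j)}}\cong L^{\oplus d}$ for some real line bundle $L$. If $H^1(M;\mathbb Z_2)=0$, then $k\ge2$, and $L$ is trivial whenever $j\ge2$, so $k_\pm=k$. If $d$ is even, then $L^{\oplus d}$ is orientable, so a non-orientable $M$ has $k_\pm=1$. ∎

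**Entries of Table 1.** Lie groups are parallelizable. The tangent bundle of $S^d$ is trivial off a point, and for $d\ge2$ it is trivial exactly when $d\in\{3,7\}$ (Bott and Milnor, 1958; Kervaire, 1958).

If $x$ generates $H^2(\mathbb{CP}^m;\mathbb Z)$, then $w_2=(m+1)x\bmod2$ and $p_1=(m+1)x^2$. Hence $k=2$ for even $m$. For odd $m\ge3$ the manifold is spin, and $p_1$ remains nonzero on the $4$-skeleton, so $k=4$.

The Grassmannians of proper nonzero subspaces of $\mathbb R^\ell$, for odd $\ell$, are non-orientable and have even dimension. By Proposition 3.4(c), $k_\pm=k$ in every row.

## Appendix B. Proof of Theorem 3.5

Let $E$ have index $\kappa$. We construct a Borel section $\sigma$ and a Lipschitz function $\delta_0:M\to[0,1]$ such that
$$\mathrm{vol}\{\delta_0\le t\}\le Ct^\kappa,\qquad\delta_0(x)|\sigma(x)-\sigma(y)|\le C\,d_M(x,y).\tag{6}$$

A continuous section over a skeleton can be made Lipschitz: approximate it within $\eta/2$ by the restriction of a smooth Euclidean-valued map, and apply $\Pi_x$. If $\kappa=\infty$, this gives a global Lipschitz section, and we take $\delta_0\equiv1$. Otherwise $\kappa\le d$, and we obtain a Lipschitz section $\sigma_0$ over $M^{(\kappa-1)}$.

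Let $\lambda_v(x)$ be the barycentric coordinates of $x$, indexed by all vertices. The map $x\mapsto(\lambda_v(x))_v$ is bi-Lipschitz onto its image. Order the coordinates as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and put
$$\delta_0=\lambda_{(1)}-\lambda_{(\kappa+1)}.$$
In a $d$-simplex, $\delta_0\le t$ forces some $\kappa+1$ coordinates to agree within $t$. This confines $\kappa$ independent affine functions to intervals of length $2t$, which proves the volume bound.

Where $\delta_0(x)>0$, let $x^*$ be the point with barycentric coordinates proportional to $(\lambda_v(x)-\lambda_{(\kappa+1)}(x))_+$. At most $\kappa$ of these numbers are positive. Hence $x^*\in M^{(\kappa-1)}$, and $x^*$ shares a simplex with $x$. The numbers are Lipschitz in $x$ and their sum is at least $\delta_0(x)$. Therefore
$$d_M(x^*,y^*)\le C\,d_M(x,y)/\delta_0(x)$$
whenever $\delta_0(x),\delta_0(y)>0$.

Set $\sigma(x)=\tau_{x^*\to x}\sigma_0(x^*)$. Transport over short distances is smooth, so (6) holds for such $x,y$. Extend $\sigma$ to $\{\delta_0=0\}$ in any Borel way. If $\delta_0(x)=0$, the second inequality in (6) is trivial. If $\delta_0(y)=0$, it follows from $\delta_0(x)\le C\,d_M(x,y)$.

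When $E=F_\pm$, lift $\sigma$ to a Borel section of $F$. In both cases define
$$\Gamma_j(\theta)=\sigma(b)\sigma(a_j)^{-1},\qquad\delta(\theta)=\min\{\delta_0(a_1),\dots,\delta_0(a_p),\delta_0(b)\}.$$
Then (5) and (6) give (4), with $D$ when $E=F$ and with $D_\pm$ when $E=F_\pm$. ∎

## Appendix C. Proofs of the Upper Bounds

We show that a convention of order $\kappa$ gives the rate $\psi_{\kappa,s}$ for estimation, and that order $\kappa$ up to signs suffices for prediction and testing. Theorem 3.5 then gives the upper bounds of Section 4. Condition (iii) of Assumption 3.2 is not used.

**A perturbation bound.** Fix $P\in\mathcal P_\Gamma(\theta)$. Form the empirical Gram matrix and the right side of the normal equations using the true $\theta$ and $\mathbb Ez$. Let $V$ be the sum of the norms of their deviations from their expectations, plus $2\sum_j|\bar U_j|+2|\bar W|+|\bar z-\mathbb Ez|$. Bars denote sample means. Each term is the norm of an average of bounded, independent, centered variables. Together with (2), this gives
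$$\mathbb EV^2\le C/n,\qquad d_\Theta(\hat\theta,\theta)\le\min(V,2r).$$

Apply $\tau_{\hat b\to b}$ to all vectors in the fitted least-squares problem. This does not change $\hat\alpha$. By smoothness of the logarithm, the responses become $W_i+O(V)$, and the predictors become $\Gamma_j(\theta)U_{ij}+O(V+D)$, where $D=D(\theta,\hat\theta)$. The matrix and the right side of the fitted normal equations are thus within $C(V+D)$ of their population versions.

If this quantity is at most $r^2/8$, the fitted Gram matrix is at least $(r^2/8)I$. Since $|\beta(P)|\le2$, we obtain
$$|\hat\alpha-\alpha|\le C\big(V+D(\theta,\hat\theta)\big).\tag{7}$$
Otherwise (7) holds because of the clipping.

Reversing the sign of a fitted transport only reverses the sign of its coefficient. Choose signs $\epsilon_j$ that attain the minima in $D_\pm(\theta,\hat\theta)$. The same argument gives
$$\max_j|\epsilon_j\hat\alpha_j-\alpha_j|\le C\big(V+D_\pm(\theta,\hat\theta)\big).\tag{8}$$

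We now show that each of the three risks satisfies
$$R(\theta)\le C\min\{1,\ n^{-1/2}/\delta(\theta)\}.\tag{9}$$
All three are bounded, so only the second term needs proof.

**Estimation.** Combine (4) and (7).

**Prediction.** Put $G=\Gamma(\theta)$ and $\hat G=\tau_{\hat b\to b}\Gamma(\hat\theta)\tau_{a\to\hat a}$. For $x=\mathrm{Exp}_au$ with $|u|\le r$, the point $\hat m(x)$ is within $CV$ of $\mathrm{Exp}_b(\hat\alpha\hat Gu)$. Hence
$$\tfrac12|(\hat\alpha\hat G-\alpha G)u|-CV\le d_M(\hat m(x),m(x))\le2|(\hat\alpha\hat G-\alpha G)u|+CV.\tag{10}$$
Since $\hat\alpha\hat G=(\epsilon_1\hat\alpha)(\epsilon_1\hat G)$, inequality (8) bounds the right side by $C(V+D_\pm)$. Now apply (4).

**Testing.** Choose $C_1$ so that $\Omega=\{V\le C_1n^{-1/2}\}$ always has probability at least $0.95$. Apply (4) with $\hat\theta$ as its first argument. By (8), on $\Omega$,
$$\delta(\hat\theta)\,\big||\hat\alpha_2|-|\alpha_2|\big|\le C_2n^{-1/2}.$$
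The test that rejects when $\delta(\hat\theta)|\hat\alpha_2|>C_2n^{-1/2}$ is therefore valid. Because $\delta$ is Lipschitz, on $\Omega$ we also have
$$\delta(\hat\theta)|\hat\alpha_2|\ge\delta(\theta)|\alpha_2|-C_3n^{-1/2}.$$
The power is thus at least $0.95$ when $\delta(\theta)|\alpha_2|>(C_2+C_3)n^{-1/2}$. This proves (9).

**Integration.** For finite $s$ and $\kappa$, (4), (9) and the layer-cake formula give
$$\|R\|_s^s\le Cn^{-s/2}+Cn^{-\kappa/2}\int_{n^{-1/2}}^1t^{s-\kappa-1}\,dt\le C\psi_{\kappa,s}(n)^s.$$
If $s$ or $\kappa$ is infinite, the bound follows directly from (9). ∎

## Appendix D. Unavoidable Oscillation of a Frame Field

The following lemma converts two-point bounds into the rates $\psi_{\kappa,s}$. It requires no continuity of the section.

**Lemma D.1.** Let $E\in\{F,F_\pm\}$ have index $\kappa$. There is $\rho_0\in(0,r]$ with the following property. Fix $0<c_0\le\rho_0/2$ and put $h=c_0n^{-1/2}$. Suppose that a Borel section $\sigma$ of $E$ and a Borel function $R:M\to[0,\infty]$ satisfy
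$$R(x)+R(y)\ge h+|\sigma(x)-\sigma(y)|\qquad\text{whenever }d_M(x,y)\le h.\tag{11}$$
Then $\|R\|_{L^s(M)}\ge c\,\psi_{\kappa,s}(n)$ for $1<s\le\infty$. The constant may depend on $c_0$, but not on $\sigma$ or $n$.

*Proof.* Taking $x=y$ gives $R\ge h/2$. This settles the cases $s<\kappa$ and $\kappa=\infty$. Assume from now on that $\kappa$ is finite and $s\ge\kappa$.

*Step 1: averaging fails somewhere at every scale.* For $h\le\rho\le\rho_0$, let $\sigma_\rho(x)$ be the Euclidean mean of $\sigma(\mathrm{Exp}_xy)$, with $y$ uniform in the ball of radius $\rho$ in $T_xM$. The averaging kernel is $L^1$-continuous in $x$, so $\sigma_\rho$ is continuous. Define
$$S_\rho=\{x:\mathrm{dist}(\sigma_\rho(x),E_x)\ge\eta\},$$
and let $N_\rho$ be its open $\rho$-neighborhood. Off $S_\rho$, the map $x\mapsto\Pi_x(\sigma_\rho(x))$ is a continuous section. We claim that
$$\mathrm{vol}(N_\rho)\ge c\rho^\kappa.\tag{12}$$

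Embed $M$ in a Euclidean space, and let $\nu$ be the projection of a tubular neighborhood onto $M$. For $t$ in a small fixed Euclidean ball $B$, put $\Phi_t(x)=\nu(x+t)$. These maps are uniformly Lipschitz and homotopic to the identity. Let $K=M^{(\kappa)}$. If $\Phi_t(K)$ missed $S_\rho$, then $\Phi_t|_K$ would lift to $E$, and homotopy lifting would give a section over $K$. This contradicts the definition of $\kappa$. Hence $\Phi_t(K)$ meets $S_\rho$ for every $t\in B$.

Let $\mu$ be the sum of the Lebesgue measures on the $\kappa$-simplices. Every point of $K$ lies in one of them. The Lipschitz bound therefore gives
$$\mu\{x\in K:\Phi_t(x)\in N_\rho\}\ge c\rho^\kappa\qquad(t\in B).$$
For fixed $x$, the set of $t$ with $\Phi_t(x)\in N_\rho$ lies in a translate of $\nu^{-1}(N_\rho)$, which has Lebesgue measure at most $C\,\mathrm{vol}(N_\rho)$. Fubini's theorem proves (12).

*Step 2: $R$ is large near these points.* Fix $x\in S_\rho$ and use normal coordinates at $x$. Let $y,y'$ be independent and uniform in the ball of radius $\rho$. If $\rho_0$ is small, (5) shows that $\sigma(y)$ is within $\eta/2$ of $E_x$. Thus
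$$\eta/2\le\mathbb E|\sigma(y)-\sigma_\rho(x)|\le\mathbb E|\sigma(y)-\sigma(y')|.$$

Put $m=\lceil4\rho/h\rceil$ and $y_i=y+(i/m)(y'-y)$ for $0\le i\le m$. Consecutive points are at Riemannian distance at most $h$. Each $y_i$ lies in the ball and has density at most $2^d$ times the uniform density, since one of its two weights is at least $1/2$. Summing (11) along this chain gives
$$\eta/2\le2\sum_{i=0}^m\mathbb ER(y_i)\le\frac{C\rho}{h}\cdot\frac1{\mathrm{vol}\,B(x,\rho)}\int_{B(x,\rho)}R.\tag{13}$$
Taking $\rho=h$, for which $S_\rho$ is nonempty by Step 1, proves the case $s=\infty$.

*Step 3: combining the scales.* Let $R^*(w)$ be the supremum of the averages of $R$ over balls containing $w$. By (13), $R^*\ge c_1h/\rho$ on $N_\rho$. By (12),
$$\mathrm{vol}\{R^*\ge t\}\ge c(h/t)^\kappa\qquad\text{for }c_1h/\rho_0\le t\le c_1.$$
The Hardy–Littlewood theorem states that $\|R^*\|_s\le C\|R\|_s$ for $s>1$ on every doubling metric measure space (Heinonen, 2001, Chapter 2). Consequently,
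$$\|R\|_s^s\ge c\,h^\kappa\int_{c_1h/\rho_0}^{c_1}t^{s-\kappa-1}\,dt.$$
This is at least $ch^\kappa$ if $s>\kappa$, and at least $ch^\kappa\log n$ if $s=\kappa$. ∎

## Appendix E. Lower Bounds for Estimation and Testing

**Indistinguishable laws.** Choose a smooth radial function $\chi\ge0$ on $\mathbb R^d$, supported in the ball of radius $r/2$, with $\int\chi^2=1$. Let $\varepsilon\in T_bM$ have density $\chi^2$. For $|w|\le r/2$, let $Q_{b,w}$ be the law of $\mathrm{Exp}_b(w+\varepsilon)$.

The square root of its density at $y$ is $\chi(\mathrm{Log}_by-w)$ times a smooth Jacobian factor. Extended by zero, it is jointly smooth in $(b,w,y)$. The Hellinger distance therefore satisfies
$$H(Q_{b,w},Q_{b',w'})\le C\big(d_M(b,b')+|w-\tau_{b'\to b}w'|\big).$$

Put $h=c_0n^{-1/2}$. Consider two laws $P,P'$ with the same covariate distribution and with conditional response laws $Q_{b,w}$ and $Q_{b',w'}$. Suppose that $d_M(b,b')\le h$ and that $|w-\tau_{b'\to b}w'|\le h$ for all covariate values. Squared Hellinger distance is subadditive over products, so
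$$\mathrm{TV}(P^n,P'^n)\le Cc_0\le\epsilon_0:=2^{-d-4}.\tag{14}$$
We fix $c_0$ small enough for (14), for Lemma D.1, and for $h\le r/4$.

We use Le Cam's inequality in the following form. If two targets in a metric space are at distance $\gamma$, the two mean squared errors of any estimator sum to at least $\frac12(1-\mathrm{TV})\gamma^2$.

**Reduction.** Fix the predictor means $a$. Let $\theta=(a,b)$ and $\theta'=(a,b')$ with $d_M(b,b')\le h$, and use the notation (3). We will prove
$$R_{\rm est}(\theta)+R_{\rm est}(\theta')\ge c\big(h+\|G_1-G_1'\|\big),\tag{15}$$
$$R(\theta)+R(\theta')\ge c\big(h+\Delta_\pm(G_1,G_1')\big)\qquad\text{for }R=R_{\rm test}\text{ or }R_{\rm pred}.\tag{16}$$

These inequalities imply all the lower bounds of Section 4. Indeed, fix a frame $e$ at $a_1$. Then $b\mapsto\Gamma_1(a,b)e$ is a Borel section of $F$, and it induces one of $F_\pm$. By (5), a fixed multiple of any Borel majorant of $R(a,\cdot)$ satisfies (11). Apply Lemma D.1 for each $a$, and integrate over $a$ when $s<\infty$.

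**The term $h$ for $p\ge2$.** Choose unit vectors $e_j\in T_{a_j}M$. Let $U_j=r\xi_je_j$ and $z_l=r\zeta_l$, where the $\xi_j$ and $\zeta_l$ are independent uniform signs. Then $\Sigma=r^2I$. Compare the conditional response laws $Q_{b,0}$ and $Q_{b,\,h\xi_2G_2e_2}$. Their coefficients $\alpha_2$ are $0$ and $h/r$, and (14) applies. Hence $R_{\rm est}\ge ch$ everywhere. A valid test has power at most $0.05+\epsilon_0<1/2$ at the second law, so $R_{\rm test}\ge h/r$.

**The transport term for $p\ge2$.** Let $e_1\in T_{a_1}M$ be any unit vector, and put $g=G_1e_1$ and $g'=G_1'e_1$. Choose a two-dimensional subspace of $T_bM$ containing both. It contains a unit vector $g_2$ such that
$$|\langle g_2,g\rangle|\le1/\sqrt2,\qquad|\langle G_2'G_2^{-1}g_2,g'\rangle|\le1/\sqrt2.\tag{17}$$
To see this, note that each condition fails on an open subset of the unit circle of measure at most one half. Two such sets cannot cover the circle, since by connectedness they would then overlap in a set of positive measure.

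Put $e_2=G_2^{-1}g_2$. Use the preceding design, but with $\xi_2=\xi_1$. By (17), its Gram matrix is at least $(1-1/\sqrt2)r^2I\succeq(r^2/4)I$ at both $\theta$ and $\theta'$. Set $w=\frac r4\xi_1g'$. Let $P$ have conditional response law $Q_{b,w}$, and let $P'$ have $Q_{b',\,\tau_{b\to b'}w}$.

The vectors $g,g_2$ span the chosen plane, so $g'=xg+yg_2$ for some real $x,y$. Both laws are therefore correctly specified, with
$$\alpha(P)=\tfrac14(x,y,0,\dots,0),\qquad\alpha(P')=\tfrac14(1,0,0,\dots,0).$$
They belong to $\mathcal P_\Gamma(\theta)$ and $\mathcal P_\Gamma(\theta')$ respectively, and they satisfy (14).

*Estimation.* Choose $e_1$ so that $|g-g'|=\|G_1-G_1'\|$. Since $g'-g=(x-1)g+yg_2$,
$$\|G_1-G_1'\|\le4\sqrt2\,|\alpha(P)-\alpha(P')|.$$
Le Cam's inequality gives (15), which proves Theorem 4.1(a).

*Testing.* The null hypothesis holds under $P'$, so a valid test has power below $1/2$ under $P$. Thus
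$$R_{\rm test}(\theta)\ge|y|/4\ge\tfrac14\sqrt{1-\langle g,g'\rangle^2}.$$
Let $\omega$ be the maximum of the square root over $e_1$. If $\omega=1$, then $\Delta_\pm(G_1,G_1')\le2=2\omega$. If $\omega<1$, then $\langle G_1e_1,G_1'e_1\rangle$ never vanishes on the unit sphere, which is connected because $d\ge2$. It therefore has a constant sign $\epsilon$, and for every $e_1$,
$$|g-\epsilon g'|^2=2(1-|\langle g,g'\rangle|)\le2\omega^2.$$
In both cases $R_{\rm test}(\theta)\ge\Delta_\pm(G_1,G_1')/8$. This gives (16) for testing and proves Theorem 4.4.

**One predictor.** For a linear map $A:T_aM\to T_bM$ with $\|A\|\le1/4$, define $P_{b,A}$ as follows. The vector $U$ is uniform in the ball of radius $r$, the predictor is $X=\mathrm{Exp}_aU$, and the conditional law of $Y$ is $Q_{b,AU}$. Since $\mathbb E|U|^2=r^2d/(d+2)\ge r^2/2$, conditions (i) and (ii) hold. The least-squares coefficient is $\mathrm{tr}(G_1^\top A)/d$.

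Comparing $A=0$ with $A=(h/r)G_1$ gives $R_{\rm est}\ge ch$. If $G_1\ne G_1'$, take
$$A=\frac{G_1-G_1'}{4\|G_1-G_1'\|}.$$
The laws $P_{b,A}$ and $P_{b',\,\tau_{b\to b'}A}$ satisfy (14). Their coefficients differ by
$$\frac{\mathrm{tr}\big((G_1-G_1')^\top A\big)}{d}\ge\frac{\|G_1-G_1'\|}{4d}.$$
This gives (15) and proves Theorem 4.1(b). ∎

## Appendix F. Lower Bound for Prediction

It remains to prove (16) for $R_{\rm pred}$. The two correctly specified laws used here may be easy to distinguish. However, ROLS selects its transport from the empirical means alone, and we show that the laws of those means overlap.

**Lemma F.1.** There is $\alpha_0\in(0,1/4]$ with the following property, for all $n$ and $a$. If $d_M(b,b')\le h$ and $\|A\|,\|A'\|\le\alpha_0$, then the laws of $\hat\theta$ under $P_{b,A}$ and $P_{b',A'}$ are at total variation distance at most $1-2^{-d-2}$.

*Proof.* By (14), we may replace $(b',A')$ with $(b,\tau_{b'\to b}A')$ at a cost of $\epsilon_0$. So assume that $b'=b$.

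Use the same variables $(U_i,\varepsilon_i)$ for both samples. For $t$ in the ball $B_h\subset T_bM$ of radius $h$, let $x_A(t)$ be the normal coordinate of the Fréchet mean of the points $\mathrm{Exp}_b(AU_i+\varepsilon_i+t)$. It solves
$$S_A(x,t):=\frac1n\sum_i\partial_xf_b(x,AU_i+\varepsilon_i+t)=0.$$
Replace $t=0$ by a single independent uniform draw from $B_h$. By (14), this changes the law of each sample by at most $\epsilon_0$.

By (1) and the implicit function theorem, $\|\partial_tx_A-I\|\le0.1$. Hence $x_A$ is injective with Jacobian at most $1.1^d$. By the contraction principle, its image contains the ball of radius $0.9h$ about $x_A(0)$. Conditionally on all $(U_i,\varepsilon_i)$, the density of $x_A(t)$ on that ball is thus at least $1.1^{-d}/|B_h|$. The same holds for $A'$.

We next compare the centers of the two balls. Since $\partial_xf_b(0,y)=-y$, we have $\partial_y\partial_xf_b(x,y)=-I+O(|x|)$. Therefore
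$$S_{A'}(x,0)-S_A(x,0)=-(A'-A)\bar U+O(\alpha_0|x|).$$
Evaluate this at $x=x_A(0)$, where $|x|\le2|A\bar U+\bar\varepsilon|$ by (2). Strong convexity gives
$$|x_A(0)-x_{A'}(0)|\le C\alpha_0(|\bar U|+|\bar\varepsilon|).$$
The right side has expectation at most $C\alpha_0n^{-1/2}$. Choose $\alpha_0$, depending on $c_0$, so that it is at most $h/3$ with probability at least $1/2$.

On this event, both density bounds hold on a common ball of radius $0.55h$. The two conditional laws then share mass at least $(0.55/1.1)^d=2^{-d}$. The mean $\hat a$ is the same in both samples. The two smoothed laws of $\hat\theta$ are therefore at distance at most $1-2^{-d-1}$. Adding the three errors of size $\epsilon_0$ proves the lemma. ∎

**Proof of (16) for prediction.** The laws $P_{b,0}$ and $P_{b,(h/r)G_1}$ are correctly specified and satisfy (14). Their regression functions are at distance at least $ch$ in $L^2$ of the predictor law. Le Cam's inequality gives
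$$R_{\rm pred}\ge ch.\tag{18}$$

Now take $P=P_{b,\alpha_0\Gamma(\theta)}$ and $P'=P_{b',\alpha_0\Gamma(\theta')}$, which are also correctly specified. For isometries $G,\hat G$ and real $x$, we have $\big||x|-\alpha_0\big|\le\|x\hat G-\alpha_0G\|$. The triangle inequality then gives
$$\alpha_0\Delta_\pm(G,\hat G)\le2\|x\hat G-\alpha_0G\|.$$
The new predictor has covariance $r^2I/(d+2)$ and is independent of the sample. The left inequality in (10), together with (18), therefore yields
$$\mathbb E_PD_\pm(\theta,\hat\theta)\le C\big(R_{\rm pred}(\theta)+n^{-1/2}\big)\le C\,R_{\rm pred}(\theta).\tag{19}$$
The same bound holds at $\theta'$.

By Lemma F.1, the two empirical means can be coupled to agree with probability at least $2^{-d-2}$. By smoothness, $\|\tau_{b'\to b}\tau_{\hat b\to b'}-\tau_{\hat b\to b}\|\le Ch$. When the means agree, it follows that
$$\Delta_\pm(G_1,G_1')\le D_\pm(\theta,\hat\theta)+D_\pm(\theta',\hat\theta)+Ch.$$
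Take expectations over that event and apply (18) and (19). This gives (16) and completes the proof of Theorem 4.3. ∎

## Appendix G. Proof of Theorem 5.1

**(a)** Regard $S^d$ as the unit sphere in $\mathbb R^{d+1}$. For $b\ne-a_j$, geodesic transport is the restriction of the reflection
$$v\mapsto v-2\langle v,u\rangle u,\qquad u=\frac{a_j+b}{|a_j+b|}.$$
When $\theta$ moves to $\theta'$, the vector $u$ changes by at most $C\,d_\Theta(\theta,\theta')/|a_j+b|$. The short transports in (3) differ from the ambient identity by $O(d_\Theta(\theta,\theta'))$.

Thus the second inequality in (4) holds with $\delta(\theta)=\frac12\min_j|a_j+b|$. It is trivial if either configuration contains an antipodal pair $a_j,b$, since then $\delta(\theta)\le d_\Theta(\theta,\theta')$. Moreover, $\mathrm{vol}\{\delta\le t\}\le Ct^d$. The convention has order $d$, and $k=k_\pm=d$ unless $d\in\{3,7\}$.

**(b)** Normalize the metric so that distance equals rotation angle, and identify $\mathfrak{so}(3)$ with $\mathbb R^3$. In left-invariant frames, geodesic transport from $x$ to $x\exp(\omega)$ is $\exp(-\omega/2)$ for $|\omega|<\pi$.

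For the upper bounds, put $\delta(\theta)=\min_j(1-d_M(a_j,b)/\pi)$. The rotation angle $\vartheta$ has density $(1-\cos\vartheta)/\pi$ on $[0,\pi]$, so $\mathrm{vol}\{\delta\le t\}\le Ct$.

If $d_\Theta(\theta,\theta')<\delta(\theta)$, the geodesic from $\theta$ to $\theta'$ keeps every angle $d_M(a_j,b)$ below $\pi$. The group logarithm has bounded derivative on that region, so $D\le C\,d_\Theta$. Otherwise $\delta D\le2d_\Theta$. The convention therefore has order $1$, and Appendix C gives the rate $\psi_{1,s}(n)=n^{-1/(2s)}$.

For the lower bounds, fix $a$. For a unit vector $u$ and $0<t\le h/2$, put
$$b=a_1\exp((\pi-t)u),\qquad b'=a_1\exp(-(\pi-t)u).$$
Then $d_M(b,b')=2t\le h$, and $\tau_{b'\to b}=\exp(tu)$ in left-invariant frames. Hence
$$G_1^{-1}G_1'=\exp\big(\tfrac{\pi-t}2u\big)\exp(tu)\exp\big(\tfrac{\pi-t}2u\big)=\exp(\pi u).$$
This rotation has eigenvalues $1,-1,-1$, so $\|G_1-G_1'\|=\Delta_\pm(G_1,G_1')=2$.

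By (15) and (16), each of the three risks satisfies $R(a,b)+R(a,b')\ge c$. The points $b$ fill a shell of volume at least $ch$, and $b\mapsto b'$ is a volume-preserving involution of that shell. It follows that $\|R\|_s\ge ch^{1/s}\asymp n^{-1/(2s)}$.

Finally, left translation by $ba_j^{-1}$ is an isometry that depends smoothly on $\theta$. Its differential is a convention of order $\infty$, and Appendix C gives the rate $n^{-1/2}$. ∎
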